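# BOOSTING WITHOUT EARLY STOPPING: MAXIMUM-MARGIN THRESHOLD NETWORKS ON HIGH-DIMENSIONAL GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

Boosting that is never stopped eventually fits the noise in the labels, and the classical consistency theorems therefore stop it early. We show that, for two-level networks of threshold units in high dimensions, stopping can be unnecessary even when the sample size is a large power of the dimension.

Let the covariate be standard Gaussian in $R^d$. Let the class probability be a fixed measurable function of a fixed number of unknown linear projections, bounded away from 0 and 1. Suppose that the sample size is $m=d^{\kappa+o(1)}$ for a noninteger $\kappa>2$. We prove that every network with asymptotically maximal $L_1$-margin is Bayes consistent as $d\to\infty$, although it fits all the noisy labels. Divided by its smallest training margin, it also converges to the regression function. These conclusions hold for AdaBoost with step-size $o(\sqrt{d/m})$, simultaneously at all sufficiently late iterations.

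Under the same assumptions we determine the maximum margin up to a factor $1+o(1)$.

**1. Introduction.** Zhang and Yu [26] proved that boosting with restricted step-size is consistent if it is stopped early. Related theorems for unrestricted steps appear in [13, 3, 23]. Zhang and Yu also identified the other end of the path: with a vanishing step-size and no stopping, AdaBoost maximizes the $L_1$-margin. Their statistical analysis does not reach this limit. Yet long runs of boosting often predict well on noisy data, and it has been suggested that the fitted function absorbs the noise in narrow spikes while remaining accurate elsewhere [25].

In this paper we prove such a statement for two-level neural networks, one of the two examples in [26]. The base functions are linear threshold units and the covariates are Gaussian. The class probability is bounded away from 0 and 1 and depends on a fixed number of unknown directions, in an otherwise arbitrary way. The sample size may be any noninteger power of the dimension above the second. In this setting all near-maximizers of the margin recover the class probability, and hence the Bayes rule.

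Margin bounds [20, 11] cannot give this result. We show that the maximum margin has order $\sqrt{d/m}$, which is the order at which those bounds cease to tend to zero.

Sharper analyses of interpolation are available in three neighboring settings.

- For linear models, maximum $L_1$-margin classifiers are studied in [17, 21], and recent results on non-Euclidean interpolation in regression include [1, 4, 22]. Interpolation there requires at least as many covariates as observations.
- For two-level networks, the benign overfitting theorems of [9, 14] require the dimension to exceed the sample size, and the Bayes rule is linear or constant.
- For kernel regression, sample sizes between consecutive powers of $d$ are treated in [10, 16]. The estimator has a closed form, and with a rotation-invariant kernel it learns only the polynomial part of the target up to degree $\lfloor\kappa\rfloor$ [10].

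Networks with an explicit 1-norm constraint are known to adapt to a few unknown directions [2]. Our result shows that they remain consistent when the constraint is replaced by interpolation. To our knowledge it is the first such theorem for maximum-margin networks with $m\gg d^2$.

The proof has three steps. First, we construct an interpolant whose 1-norm is optimal up to a factor $1+o(1)$, by averaging a Gibbs distribution of hidden units over resamplings of the data. That perturbing a random field produces many nearly orthogonal near-maximizers is an idea of Chatterjee [6]. We need it at a polynomial precision, which we obtain from rotation invariance. Second, we deduce that near-maximizers of the margin have almost equal margins on the sample, as happens in the linear models of [12], and that they are almost bounded on the population. Third, we show that almost bounded networks of the relevant norm form a class of entropy $o(m)$, and we identify the limit within that class.

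Section 2 describes the procedure and Section 3 states the results. Section 4 contains the preparatory lemmas, which are combined in Section 5. The two longest proofs are deferred to the Appendix.

**2. The boosting procedure and its limit.** Let $S$ consist of the functions $\pm\operatorname{sign}(u\cdot x-b)$ with $u\in R^d$ and $b\in R$, where $\operatorname{sign}(0)=1$. For $f\in\operatorname{span}(S)$ put
$$\|f\|_1=\inf\Big\{\sum_j|\alpha_j|: f=\sum_j\alpha_jg_j,\ g_j\in S\Big\}.$$
Norms with respect to the distribution of the data are written $\|\cdot\|_{L^p}$. Given a sample $(X_i,Y_i)_{i\le m}$ with $Y_i=\pm1$, we say that $f$ *interpolates* if $Y_if(X_i)\ge1$ for all $i$. Define
$$\hat B=\inf\{\|f\|_1:f\text{ interpolates}\},\qquad \hat\gamma=1/\hat B.$$
Thus $\hat\gamma$ is the maximum $L_1$-margin.

ALGORITHM 2.1 (AdaBoost with step-size $h$). Start from $\hat f_0=0$. For $k=0,1,\dots$, let $\hat f_{k+1}=\hat f_k+\alpha g$, where $|\alpha|\le h$ and $g\in S$ minimize
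$$\log\Big(\frac1m\sum_i\exp\{-Y_i(\hat f_k+\alpha g)(X_i)\}\Big)$$
to within $h^2/2$.

Under any probability weighting of the sample, some $g\in S$ has correlation at least $\hat\gamma$ with the labels. The second derivative of the objective in $\alpha$ is at most 1. Each step therefore lowers the objective by at least $h(\hat\gamma-h)$, as in [26], Section A.4. Consequently
$$(1)\qquad \hat\rho_k:=\min_iY_i\hat f_k(X_i)\ge kh(\hat\gamma-h)-\log m,\qquad\|\hat f_k\|_1\le kh.$$

**3. Assumptions and main statistical results.**

3.1. *Assumptions.* The observations are i.i.d. copies of $(X,Y)$, and all limits are taken as $d\to\infty$.

ASSUMPTION 3.1. The covariate $X$ is standard Gaussian in $R^d$, and $P(Y=1\mid X)=\eta(T)$, where $T\in R^r$ is the vector of coordinates of $X$ in $r$ orthonormal directions. The integer $r$ and the Borel function $\eta$ are fixed, and $\eta_0\le\eta\le1-\eta_0$ for some $\eta_0>0$.

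ASSUMPTION 3.2. We have $\log m/\log d\to\kappa$, where $\ell<\kappa<\ell+1$ for an integer $\ell\ge2$.

The procedure is given neither $r$ nor the directions. Write $f_*=2\eta(T)-1$ for the regression function, $L(f)$ for the classification error of $\operatorname{sign}f$, and $L^*$ for the Bayes error. Recall that $L(f)-L^*\le\|f-f_*\|_{L^1}$.

3.2. *Main statistical results.*

THEOREM 3.1. *Under Assumptions 3.1 and 3.2, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds with probability tending to one. Every interpolating $f\in\operatorname{span}(S)$ with $\|f\|_1\le(1+\varepsilon')\hat B$ satisfies*
$$\|f-f_*\|_{L^1}\le\varepsilon,\qquad L(f)\le L^*+\varepsilon.$$

Since the statement is uniform over near-maximizers, it covers any algorithm that finds one.

THEOREM 3.2. *Under Assumptions 3.1 and 3.2, for every $\varepsilon>0$ there is $c>0$ with the following property. Run Algorithm 2.1 with $0<h\le c\sqrt{d/m}$. With probability tending to one, simultaneously for all $k$ with $kh\ge c^{-1}\sqrt{m/d}\,\log m$, the function $\hat f_k$ classifies the whole sample correctly and*
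$$\|\hat f_k/\hat\rho_k-f_*\|_{L^1}\le\varepsilon,\qquad L(\hat f_k)\le L^*+\varepsilon.$$

REMARK 3.1. Both theorems remain true if sign is replaced by a continuous nondecreasing activation with limits $\pm1$. Such a unit is a mixture of threshold units, so it can be approximated by their convex combinations on the sample and in $L^1$ at once. Conversely, on the sample each threshold unit is a limit of such units. Hence $\hat B$ is unchanged.

To describe the margin, rotate coordinates so that $X=(T,V)$, with $V$ independent of $(T,Y)$. From now on $d$ denotes the dimension of $V$; since $r$ is fixed, this changes none of the statements. For a unit vector $\theta$ and an affine function $b$ on $R^r$, let
$$g_{\theta,b}(t,v)=\operatorname{sign}(\theta\cdot v-b(t))=\sum_{j\ge0}a_j(b(t))H_j(\theta\cdot v),$$
where the $H_j$ are the orthonormal Hermite polynomials. Let $g^\le$ and $g^>$ be the parts of this series with $j\le\ell$ and $j>\ell$. Let $W$ be the isonormal Gaussian process on $L^2$ of the law of $(X,Y)$. For functions $\omega$ of $t$, and with $\sigma=(1-f_*^2)^{1/2}$, define
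$$\Psi(\omega)=d^{-1/2}E\sup_{\theta,b}W(\omega g_{\theta,b}^>),\qquad K_*=\sup\{E(\omega\sigma):\omega\ge0,\ \Psi(\omega)\le1\}.$$

THEOREM 3.3. *Under Assumptions 3.1 and 3.2, the deterministic quantity $K_*=K_*(d)$ is bounded away from zero and infinity. With $B_*=K_*\sqrt{m/d}$, we have $\hat B/B_*\to1$ in probability.*

**4. Preparatory results.** Write $P$ and $\hat P$ for population and sample averages, and $\mathbb G=\sqrt m(\hat P-P)$. Constants $C,c>0$ never depend on $d$. "With high probability" means with probability tending to one. The weight functions below may depend on $d$ provided that their bounds do not, so the estimates are uniform over weights with a given bound.

A threshold unit can be given rational coefficients and a nonzero $v$-component without changing its values on the sample, and with an arbitrarily small change in $L^1$. It therefore suffices to prove Theorem 3.1 for a fixed countable family of combinations of the $g_{\theta,b}$. Suprema over $f$ refer to this family.

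We use the inequalities of Dudley, Sudakov and Sudakov–Fernique, Gaussian concentration, and hypercontractivity of Gaussian polynomials [15, 19]. Sudakov's inequality is used in this form: if $E\sup_{\mathcal A}|W|\le a$, then $B$ times the absolutely convex hull of $\mathcal A$ is covered by $\exp(CB^2a^2/s^2)$ balls of radius $s$. Gaussian concentration implies that, for a bounded number of Gaussian processes with bounded variances, the expected maximum of their suprema exceeds the largest expected supremum by $O(1)$.

4.1. *Uniform convergence.* Call a class *regular*, with bound $U$, if its members are bounded by $U$ and its covering number at radius $sU$ in every $L^2(Q)$ is at most $(C/s)^{Cd}$. Threshold units form a regular class. So do the functions $\phi(\theta\cdot v)$ for a fixed $\phi$ of bounded variation, and sums and products of regular classes [24].

If all members of a regular class have $L^2$ norm at most $s\le U$, then by [7], Corollary 5.1,
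$$(2)\qquad E\sup|\mathbb G\varphi|\le Cs\sqrt{d\log(eU/s)}+CUd\log(eU/s)/\sqrt m.$$
For fixed $U$ and $s$ the last term is $o(\sqrt d)$. Dudley's inequality gives the same bound for $W$, without the last term. The Gaussian bound also applies to the image of a regular class under an orthogonal projection, with $s$ bounding the norms of the images.

By the Sudakov–Fernique inequality, $\Psi(\omega)$ is monotone in $|\omega|$. Dudley's inequality for the measure $\omega^2P$, and Sudakov's inequality for the units with $b=0$, give
$$(3)\qquad c\|\omega\|_{L^2}\le d^{-1/2}E\sup_\theta W(\omega g^>_{\theta,0})\le\Psi(\omega)\le C\|\omega\|_{L^2}.$$
In particular, $c\le K_*\le C$.

LEMMA 4.1. *Let $w(X,Y)$ be bounded, and let $\mathcal G$ be a class of functions*
$$\varphi=w\Big[g_{\theta,b}-\sum_{j\le\ell}c_j(t)H_j(\theta\cdot v)\Big]$$
*whose coefficients $c_j$ range over a regular class. Obtain $\varphi^R$ by multiplying the sum by $I(|\theta\cdot v|\le R)$.*

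(i) *Both $E\sup|\mathbb G(\varphi-\varphi^R)|$ and $E\sup|W(\varphi-\varphi^R)|$ are at most $(\varepsilon_R+o(1))\sqrt d$, where $\varepsilon_R\to0$ as $R\to\infty$.*

(ii) *For $\mathcal G$, and for any regular class with a fixed bound,*
$$E\,\big|\sup\mathbb G\varphi-E\sup W\varphi\big|=o(\sqrt d).$$

PROOF. (i) On the shell $a<|\theta\cdot v|\le a+1$, the polynomial parts form a regular class with bound $C(a+1)^\ell$ and with norms at most $C(a+1)^\ell e^{-a^2/4}$. Summing the Gaussian bound over the shells beyond $R$ proves the claim for $W$. Summing (2) handles the empirical process up to any level $a_m=O(\sqrt{\log m})$.

The Gaussian operator-norm bound and a union bound show that, with probability at least $1-e^{-d}$,
$$\sum_{i\in J}(\theta\cdot V_i)^2\le C_1(d+|J|\log m)\quad\text{for all }J\text{ and }\theta.$$
We may assume $C_1\ge2$. Take $a_m^2=2C_1\log m$ and $J=\{i:|\theta\cdot V_i|>a_m\}$. The left side is then at most $2C_1d$, so
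$$m^{-1/2}\sum_{i\in J}|\theta\cdot V_i|^\ell\le m^{-1/2}(2C_1d)^{\ell/2}=o(1).$$
The centering term and the exceptional event also contribute $o(1)$.

(ii) By (i), we need only consider regular classes. Bounded differences show that $\sup\mathbb G\varphi$ has variance $O(1)$. By (2), passing to a sufficiently fine net of size $e^{O(d)}$ changes both expected suprema by an arbitrarily small multiple of $\sqrt d$.

On the net, replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=K\sqrt d$. This costs $O(\sqrt d/K)$. The third derivative of this function is $O(\beta^2)$ with respect to the maximum norm. Replacing the summands one at a time by Gaussian vectors with the same covariance therefore costs $O(\beta^2/\sqrt m)=o(\sqrt d)$. To avoid unbounded summands here, first replace each by a normalized sum of $n$ independent copies, and then let $n\to\infty$. Finally, centering changes $W\varphi$ by $(P\varphi)W(1)$, which is $O(1)$. Let $K\to\infty$. □

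Define
$$\mathcal B(B)=\{f:\|f\|_1\le B,\ \|f\|_{L^1}\le\log d\}.$$
On this class the low-degree parts of the units make no contribution to the uniform deviation.

LEMMA 4.2. *Let $w(X,Y)$ and $\omega(T)$ be bounded, with $E(w^2\mid X)\le\omega^2$, and let $B=O(\sqrt{m/d})$. Then*
$$\sup_{f\in\mathcal B(B)}|(\hat P-P)(wf)|\le\Psi(\omega)B\sqrt{d/m}+\zeta,$$
*where $\zeta\ge0$ and $E\zeta\to0$.*

PROOF. Fix a finite partition of $R^r$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $\ell$ in $v$ whose coefficients are constant on each cell. The functions $a_j\circ b$ form a totally bounded set in $L^2$, so the partition can make $\sup_g\|g^\le-\Pi g\|_{L^2}$ arbitrarily small. Given $\varepsilon>0$, Lemma 4.1, the Sudakov–Fernique inequality and the Gaussian form of (2) then yield
$$\sup_g|\mathbb G(w(g-\Pi g))|\le(\Psi(\omega)+\varepsilon)\sqrt d$$
up to an error with expectation $o(\sqrt d)$. Multiplication by $B/\sqrt m$ bounds the contribution of $f-\Pi f$.

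A function $q$ of unit $L^2$ norm in the range of $\Pi$ has $L^{\log d}$ norm at most $C(\log d)^{\ell/2}$. Since $|f|\le B=d^{O(1)}$, the norm of $f$ with the conjugate exponent is $O(\log d)$. Hence $\|\Pi f\|_{L^2}\le(\log d)^C$. The range of $\Pi$ has dimension $O(d^\ell)$, so
$$E\sup_f|(\hat P-P)(w\Pi f)|\le(\log d)^C\sqrt{d^\ell/m}\to0.$$
Since $\varepsilon$ was arbitrary, the lemma follows. □

4.2. *Dual weights.* We need a near-maximizer in the definition of $K_*$ whose lower bound is much larger than its loss of optimality.

LEMMA 4.3. *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,1/2)$ and $U<\infty$ such that, for large $d$, some function $\omega(t)$ satisfies*
$$\delta\le\omega\le U,\qquad P(\omega\sigma)\ge(1-\varepsilon\delta)K_*,\qquad\Psi\big(\sqrt{\omega^2+\delta^2}\big)\le1+\varepsilon\delta.$$

PROOF. Choose $\omega_0\ge0$ with $\Psi(\omega_0)\le1$ and $P(\omega_0\sigma)\ge(1-\varepsilon\delta)K_*$. By (3), $P\omega_0^2\le C$. Truncation therefore allows us to take $\omega_0$ bounded in terms of $\varepsilon\delta$. Also $P\omega_0\ge c$, so there is a ball $\mathcal T\subset R^r$, independent of $\delta$, with $P(\omega_0^2I_{\mathcal T})\ge c$.

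Put $\omega^2=\omega_0^2+\delta^2$. The process that we must bound has the law of
$$(4)\qquad W(\omega_0g^>_{\theta,b})+\sqrt2\,\delta\,W'(g^>_{\theta,b}),$$
where $W'$ is an independent copy of $W$.

Consider first the $b$ with $\sup_{\mathcal T}|b|>R$. As $R\to\infty$, $|b(T)|$ tends to infinity in probability, uniformly over these $b$. Hence $\|g^>_{\theta,b}\|_{L^2}\to0$ uniformly. For a suitable $R=R(\varepsilon)$, the expected supremum of (4) over this family is at most $(1+\varepsilon\delta/2)\sqrt d$.

For the other $b$, consider
$$\Delta_s(\vartheta)=\sum_{j>\ell}a_j(s)^2(1-\cos^j\vartheta),\qquad0\le\vartheta\le\pi.$$
By the formula for bivariate Gaussian orthant probabilities, the same sum over all $j$ equals
$$\frac2\pi\int_0^\vartheta e^{-s^2/(1+\cos u)}\,du.$$
The terms with $j\le\ell$ are nonnegative and $O(\vartheta^2)$. Thus $\Delta_s(\vartheta)\le\vartheta$ for all $s$, and $\Delta_s(\vartheta)\ge c_R\vartheta$ for $|s|\le R$ and small $\vartheta$. Compactness extends the lower bound to all $\vartheta$, since two distinct units with the same threshold do not differ by a polynomial.

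For each fixed $b$ in this second family, the increment variances of (4) in $\theta$ are therefore at most $1+C_R\delta^2$ times those of its first term. The expected supremum over $\theta$ is at most $(1+C_R\delta^2)\sqrt d$. Choose $\delta$ with $C_R\delta\le\varepsilon/2$.

Finally, $\|g_{\theta,b}-g_{\theta,b'}\|_{L^2}$ is a totally bounded metric on the affine functions and depends on neither $\theta$ nor $d$. By Dudley's inequality, restricting $b$ to a fixed finite net costs at most $\varepsilon\delta\sqrt d/4$. Gaussian concentration combines the finitely many suprema at a cost $O(1)$. □

4.3. *Fitting the noise.* For $z\in R^m$ let
$$N(z)=\inf\{\|f\|_1:f(X_i)=z_i\text{ for all }i\}.$$
This is a norm almost surely. For a function $w$ of $(T,Y)$, we write $N(w)$ for the norm of its vector of sample values. The following lemma is the main construction. It is proved in Sections A.1–A.3.

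LEMMA 4.4. *Fix $\varepsilon>0$. Let $w(T,Y)$ be bounded, and put $\omega^2=E(w^2\mid T)$.*

(i) *For large $d$ there is a deterministic function $\chi(t)$, bounded in terms of $\varepsilon$ and the bound on $w$, such that $P(\chi\omega^2)\ge\Psi(\omega)-\varepsilon$ and, with high probability,*
$$N(\chi w)\le(1+\varepsilon)\sqrt{m/d}.$$

(ii) *With high probability, $N(w)\le(C\|w\|_{L^2}+\varepsilon)\sqrt{m/d}$, where $C$ depends only on $\ell$.*

4.4. *Entropy of bounded networks.* A ball of radius of order $\sqrt{m/d}$ is large enough to fit random labels. Its almost bounded members, however, form a small set in $L^1$. The proof is in Section A.4.

LEMMA 4.5. *For every $\varepsilon_1>0$ there is $\varepsilon_2>0$ such that, if $B=O(\sqrt{m/d})$, the class*
$$\{f:\|f\|_1\le B,\ P(|f|-1)_+\le\varepsilon_2\}$$
*is covered by $e^{o(m)}$ balls of $L^1$ radius $\varepsilon_1$ whose centers take values in $[-1,1]$.*

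**5. Consistency without early stopping.** Let $\xi=(Y-f_*)/\sigma$. Then
$$E(\xi\mid X)=0,\qquad E(\xi^2\mid X)=1,\qquad\xi Y=|\xi|,\qquad E(|\xi|\mid X)=\sigma,$$
and $c\le|\xi|\le C$. In this section, unsubscripted constants depend only on $r$, $\eta$ and $\kappa$.

5.1. *The maximum margin.*

PROOF OF THEOREM 3.3. The bounds on $K_*$ follow from (3). We first bound $\hat B$ from above. For each signed $\omega(t)$ with $|\omega|\le1/\varepsilon$, apply Lemma 4.4(i) to $w=\omega\xi$, and put $\pi_\omega=\chi\omega$. Given $\phi(t)$ of unit $L^2$ norm, take $\omega=\phi I(|\phi|\le1/\varepsilon)$. Then
$$K_*P(\phi\pi_\omega)=K_*P(\chi\omega^2)\ge P(|\omega|\sigma)-K_*\varepsilon\ge P(\phi\sigma)-C\varepsilon.$$
By separation in $L^2$, some convex combination $\pi$ of the $\pi_\omega$ satisfies $\|\sigma-K_*\pi\|_{L^2}\le C\varepsilon$. The $\pi_\omega$ are uniformly bounded, so sampling from this combination lets us take a number of terms that does not depend on $d$. Hence $N(\pi\xi)\le(1+\varepsilon)\sqrt{m/d}$ with high probability.

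Threshold networks are dense in Gaussian $L^2(R^r)$. Choose a fixed one, $f_0(t)$, within $\varepsilon$ of $f_*$. The function
$$Y-f_0-K_*\pi\xi=(f_*-f_0)+(\sigma-K_*\pi)\xi$$
is bounded and has $L^2$ norm at most $C\varepsilon$. Lemma 4.4(ii) gives $\hat B\le N(Y)\le(1+C\varepsilon)B_*$ with high probability.

For the lower bound, let $B\le4B_*$. An interpolating $f$ satisfies
$$\eta_0\|f\|_{L^1}\le P(-Yf)_+=(P-\hat P)(-Yf)_+.$$
By symmetrization and contraction, the supremum of the right side over $\|f\|_1\le B$ has expectation $O(B\sqrt{d/m})=O(1)$. Thus, with high probability,
$$(5)\qquad\text{every interpolating }f\text{ with }\|f\|_1\le B\text{ belongs to }\mathcal B(B).$$

Take $\omega$ and $\delta$ from Lemma 4.3, and let $w=\omega\xi$. We have $P(wf)=0$, $P|w|=P(\omega\sigma)$ and $|w|\ge c\delta$. Also $wf=|w|+|w|(Yf-1)$. By Lemma 4.2, every interpolating $f\in\mathcal B(B)$ satisfies
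$$(6)\qquad(1-\varepsilon\delta)K_*+c\delta\,\hat P(Yf-1)\le(1+\varepsilon\delta)K_*\frac B{B_*}+\zeta,$$
where $\zeta\ge0$ does not depend on $f$ and $E\zeta\to0$. The second term on the left is nonnegative. For $B=(1-3\varepsilon)B_*$ the inequality therefore fails with high probability, which proves the lower bound. □

5.2. *Near-maximizers are almost bounded.* Inequality (6) says that a nearly optimal interpolant has little slack on the sample. A leave-one-out argument transfers this to the population, for all such interpolants at once.

LEMMA 5.1. *For every $\varepsilon_2>0$ there is $\varepsilon'>0$ such that, with high probability, every interpolating $f\in\mathcal B((1+\varepsilon')B_*)$ satisfies $P(|f|-1)_+\le\varepsilon_2$.*

PROOF. Put $a=\eta_0\varepsilon_2/2$. Apply (6) with $\varepsilon'=\varepsilon\delta$ and $B=(1+\varepsilon')B_*$. If $\varepsilon$ is small enough, then
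$$\hat P(Yf-1)\le a+\zeta',\qquad E\zeta'\to0,$$
for every interpolating $f\in\mathcal B(B)$.

Enumerate the functions in $\mathcal B(B)$ with $P(Yf-1)_+\ge2a$, in an order that does not depend on the data. Let $E_j$ be the event that one of them interpolates the first $j$ observations, and let $f^{[j]}$ be the first that does. If $E_{m-1}$ occurs and $Y_mf^{[m-1]}(X_m)\ge1$, then $E_m$ occurs and $f^{[m]}=f^{[m-1]}$. By independence and then exchangeability,
$$\begin{aligned}2aP(E_{m-1})&\le E\big[(Y_mf^{[m-1]}(X_m)-1)_+;E_{m-1}\big]\\&\le E\big[Y_mf^{[m]}(X_m)-1;E_m\big]\\&=E\big[\hat P(Yf^{[m]}-1);E_m\big]\le aP(E_m)+o(1).\end{aligned}$$
Since $E_m\subset E_{m-1}$, it follows that $P(E_m)\to0$. Finally, $P(Yf-1)_+\ge\eta_0P(|f|-1)_+$. □

5.3. *Identification of the limit.*

PROOF OF THEOREM 3.1. Apply Lemma 4.3 with a parameter $\varepsilon_0$ to be chosen, and let $B\le(1+\varepsilon_0\delta)B_*$. Fix a function $\bar f$ with values in $[-1,1]$ and $\|\bar f-f_*\|_{L^1}\ge\varepsilon/2$. For a small $\varepsilon_1$, consider the cell
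$$\mathcal C=\{f\in\mathcal B(B):\|f-\bar f\|_{L^1}\le\varepsilon_1\}.$$
We show that $\mathcal C$ contains an interpolant with exponentially small probability, uniformly in $\bar f$. We may assume that it is nonempty.

Let
$$w=\omega\xi+c_1\delta(f_*-\bar f),\qquad c_1=\tfrac12\min(1,\inf|\xi|).$$
Then $wY=|w|$ and $E(w^2\mid X)\le\omega^2+\delta^2$. Moreover, $|w|\le U_1$ for a constant $U_1$ depending on $\varepsilon_0$. Define
$$Z=\sup_{f\in\mathcal C}\sum_i|w_i|\min(Y_if(X_i),1).$$
If $\mathcal C$ contains an interpolant, then $Z=\sum_iw_iY_i$. The mean of each summand is
$$(7)\qquad P(wY)=P(w\bar f)+P(\omega\sigma)+c_1\delta\|f_*-\bar f\|_{L^2}^2.$$
On the other hand, $Z\le m\sup_{\mathcal C}\hat P(wf)$, so Lemma 4.2 gives
$$(8)\qquad EZ/m\le P(w\bar f)+U_1\varepsilon_1+(1+\varepsilon_0\delta)^2K_*+o(1).$$
Choose $\varepsilon_0$ so that $4K_*\varepsilon_0\le c_1\varepsilon^2/8$ for all $d$, and put $a=c_1\delta\varepsilon^2/8$. By (7) and (8),
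$$P(wY)-EZ/m\ge a-U_1\varepsilon_1-o(1).$$
Choose $\varepsilon_1\le\min(\varepsilon/2,\,a/(8U_1))$.

It remains to bound the upper tail of $Z$. Let $Z^{(i)}$ be the supremum with the $i$th term omitted, and put $D_i=Z-Z^{(i)}$. Clearly $D_i\le U_1$. Evaluating $Z$ at a near-maximizer for $Z^{(i)}$, and using $|f|\le1+|f-\bar f|$, gives
$$E\big[(-D_i-U_1)_+\mid\text{all observations but the }i\text{th}\big]\le U_1\varepsilon_1.$$
The $i$th Doob martingale difference of $Z$ equals that of $D_i$. It is therefore at most $U_1\varepsilon_1$ plus the corresponding difference for $\max(D_i,-U_1)$, which is bounded by $2U_1$. Azuma's inequality yields
$$P(Z>EZ+U_1\varepsilon_1m+am/4)\le e^{-c_2m}$$
for some $c_2>0$ independent of $\bar f$. Hoeffding's inequality gives a bound of the same form for the event $\sum_iw_iY_i<mP(wY)-am/4$. Outside these two events, $Z<\sum_iw_iY_i$ for large $d$, and $\mathcal C$ contains no interpolant.

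Now take $\varepsilon_2$ from Lemma 4.5, and then $\varepsilon'\le\varepsilon_0\delta$ from Lemma 5.1. Set $B=(1+\varepsilon')B_*$. By these lemmas and (5), with high probability every interpolant of norm at most $B$ lies in one of $e^{o(m)}$ fixed cells. A union bound excludes all cells whose center is at least $\varepsilon/2$ from $f_*$. Every remaining interpolant is within $\varepsilon$ of $f_*$. By Theorem 3.3, we may replace $B_*$ by $\hat B$ after halving $\varepsilon'$. □

PROOF OF THEOREM 3.2. The assumptions give $h+\log m/(kh)\le2c\sqrt{d/m}$. By (1) and Theorem 3.3, if $c$ is small then, with high probability and for all the stated $k$, we have $\hat\rho_k>0$ and
$$\|\hat f_k/\hat\rho_k\|_1\le\big(\hat\gamma-2c\sqrt{d/m}\big)^{-1}\le(1+\varepsilon')\hat B.$$
The function $\hat f_k/\hat\rho_k$ interpolates, so Theorem 3.1 applies. □

**6. Conclusion.** Under Assumptions 3.1 and 3.2, small-step AdaBoost over threshold units needs no stopping rule. After normalization, its late iterates nearly reproduce the labels on the sample while approximating the regression function on the population. The same is true of every nearly maximum-margin network.

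Several cases are not covered. At an integer $\kappa$, the polynomials of degree $\kappa$ have dimension comparable to $m$ on the logarithmic scale, and our upper and lower bounds on the margin no longer match. The construction in the Appendix also uses $m\gg d^2$ and rotation invariance. We obtain no rate of convergence. We make no claim about AdaBoost with unrestricted steps, which need not maximize the margin.

## APPENDIX

Constants in the Appendix may depend on all parameters already fixed. The inner product in a Hilbert space is written $(\cdot,\cdot)$.

**A.1. Resampling a Gibbs distribution.** Fix a bounded weight $w(T,Y)$ and an affine function $b$. Write $g_\theta=g_{\theta,b}$ and $\bar v=\sqrt d\,v/|v|$. Let $\psi_\theta(x)=\psi(t,\theta\cdot\bar v)$ be bounded. Assume that, for each $t$, it contains only spherical harmonics of degree greater than $\ell$. For a constant $K$, put
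$$\mathcal H(\theta)=m^{-1/2}\sum_iw_i\psi_\theta(X_i),\qquad\beta=K\sqrt d,\qquad\tau=\beta/\sqrt m.$$
Brackets $\langle\cdot\rangle$ denote averages over independent draws $\theta_1,\theta_2,\dots$ from the density proportional to $e^{\beta\mathcal H}$ on the unit sphere.

Fix $p\in(0,1)$. Let $\mathcal R$ average a statistic over the samples obtained by replacing each observation, independently with probability $p$, by a fresh one. Finally, with $d\theta'$ the uniform probability measure, put
$$A_\theta=g_\theta-a_1(b(t))\,\theta\cdot v-\int g_{\theta'}\,d\theta'.$$
This function has no component that is invariant under rotations of $v$. We have
$$(9)\qquad|(A_\theta,A_{\theta'})|\le(\theta\cdot\theta')^2+\frac1d,\qquad|(w\psi_\theta,w\psi_{\theta'})|\le C\big(|\theta\cdot\theta'|+d^{-1/2}\big)^{\ell+1}.$$
The first inequality follows from the Hermite expansion. For the second, expand in the Gegenbauer polynomials $Q_j$, normalized by $Q_j(1)=1$. Laplace's formula [18] states that $Q_j(s)=E(s+i\sqrt{1-s^2}\,u)^j$, where $u$ is one coordinate of a uniform unit vector in $R^{d-1}$. Hence $|Q_j(s)|\le E(s^2+u^2)^{(\ell+1)/2}$ for all $j>\ell$.

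LEMMA A.1. *There is $c>0$ such that the following hold for large $d$, also when one observation is deleted from $\mathcal H$.*

(i) *If $\Phi(\theta_1,\theta_2)$ is a bounded deterministic function with values in a Hilbert space, then $E\|\mathcal R\langle\Phi\rangle-E\langle\Phi\rangle\|^2\le d^{-c}$.*

(ii) $E\|\mathcal R\langle A_\theta\rangle\|_{L^2}^2\le d^{1-c}/m$.

PROOF. Let $F=\langle\Phi\rangle$, where $\Phi=A_{\theta_1}$ in case (ii). In that case $EF=0$ by rotation invariance. The Hoeffding decomposition $F=\sum_JF_J$ gives
$$E\|\mathcal RF-EF\|^2=\sum_{J\ne\emptyset}(1-p)^{2|J|}E\|F_J\|^2.$$
The sets with $|J|>\log^2d$ contribute less than any power of $1/d$.

Fix $J$ of size $q\le\log^2d$. Expand $F$ in powers of the variables $\tau w_j$, $j\in J$, around the Gibbs distribution from which these $q$ terms have been deleted. The series converges because $q\tau\to0$. Differentiating an average over $k$ draws with respect to $\tau w_j$ inserts the factor
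$$\sum_{l\le k}\psi_{\theta_l}(X_j)-k\psi_{\theta_{k+1}}(X_j).$$
The term of multidegree $(n_j)$ is thus a linear combination of averages of $\Phi\prod_jM_j$. Here $M_j$ is $w_j^{n_j}$ times a product of $n_j$ factors $\psi_{\theta_l}(X_j)$. With $n=\sum_jn_j$, the total absolute weight of this combination is at most
$$\tau^n2^n(n+1)!\Big/\prod_jn_j!\le(4q\tau)^n.$$

To obtain $F_J$, integrate out the observations outside $J$ and replace each $M_j$ by its centered version $\tilde M_j$. Terms with some $n_j=0$ disappear. What remains is a combination of integrals $\mathcal I=\int\Phi\prod_j\tilde M_j\,d\nu$, where the joint law $\nu$ of the draws is deterministic and rotation invariant. If primes denote an independent copy of the draws, then
$$(10)\qquad E\|\mathcal I\|^2=E\Big[(\Phi,\Phi')\prod_{j\in J}(\tilde M_j,\tilde M_j')\Big].$$

The $j$th factor is at most $C^{n_j}$ in absolute value, and (9) applies when $n_j=1$. Each inner product of a primed and an unprimed draw has the law of one coordinate of a uniform unit vector. Put $\rho=d^{-1/2}\log^2d$. The at most $q+1$ inner products needed for (9) are all bounded by $\rho$, except with probability $e^{-c\log^4d}$. This probability is smaller than $\rho^{(\ell+1)q+2}$. Summing over the multidegrees, we obtain
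$$(E\|F_J\|^2)^{1/2}\le\big(Cq\tau\rho^{(\ell+1)/2}+Cq^2\tau^2\big)^q,$$
with an additional factor $\rho$ in case (ii). The sets of size $q$ therefore contribute at most $\Delta^q$ in case (i), and at most $\rho^2\Delta^q$ in case (ii), where
$$\Delta=d^{o(1)}\big(d^{(1-\ell)/2}+d^2/m\big)\le d^{-c}.$$
This proves (i). In case (ii), the sets with $q\ge2$ contribute $d^{o(1)}(d^{-\ell}+d^3/m^2)$. This is at most $d^{1-c}/m$, because $2<\kappa<\ell+1$.

For $q=1$ we need more precision. By invariance of $\nu$, we may apply an independent Haar-distributed orthogonal matrix $O$ to the primed draws in (10). We use two consequences of Schur's orthogonality relations. First, the functions $O\mapsto(u,Ou')$ belonging to different harmonic degrees are orthogonal. Second, if $u$ contains only degrees at least $j$, then
$$E_O(u,Ou')^2\le C_jd^{-j}\|u\|^2\|u'\|^2.$$

If $n=1$, only degrees above $\ell$ contribute to (10). The Cauchy–Schwarz inequality then bounds it by $Cd^{-\ell-1}$. If $n\ge2$, the invariant component of $\tilde M_j$ drops out, since $A_\theta$ has none. Cauchy–Schwarz and (9) then give the bound $C^nd^{-1}d^{-1/2}$. The singletons contribute at most
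$$Cm\big(\tau^2d^{-\ell-1}+\tau^4d^{-3/2}\big)\le C\big(d^{-\ell}+\sqrt d/m\big),$$
which completes the proof. □

**A.2. Correcting small errors.** The next bound loses logarithmic factors, but it holds for all vectors, including those that depend on the sample. Related memorization constructions appear in [5].

LEMMA A.2. *With high probability, for all $z\in R^m$,*
$$N(z)\le(\log d)^C\big(\max_i|z_i|+|z|/\sqrt d\big),$$
*where $|z|$ is the Euclidean norm.*

PROOF. Put $s_{ij}=V_i\cdot V_j/d$. With high probability, $s_{ii}\in[1/2,2]$ and $|s_{ij}|\le C\sqrt{\log d/d}$ for all $i\ne j$. Fix an integer $n$ for which $|s_{ij}|^n\le m^{-2}$ off the diagonal. The matrices $(s_{ij}^n)$ and $(s_{ij}^{n+1})$, and their inverses, are then bounded in both the Euclidean and the maximum operator norm.

Solve $z_i=\sum_js_{ij}^{n+1}\alpha_j$. Let $u_1,\dots,u_n$ be independent $N(0,I/d)$ vectors, and put
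$$u_0=d^{-1}\sum_j\alpha_jV_j\prod_{l=1}^n(u_l\cdot V_j).$$
Then $z_i=E_u\prod_{l=0}^n(u_l\cdot V_i)$.

A function of one affine form has $N$-norm at most its supremum plus its total variation over the range of the sample. By polarization, a product of $n+1$ linear forms therefore has $N$-norm at most $C$ times the product of their largest absolute sample values. Thus
$$N(z)\le CE_u\prod_{l=0}^n\max_i|u_l\cdot V_i|.$$
For $l\ge1$ we have $E_u(u_l\cdot V_i)^2\le2$, while
$$E_u(u_0\cdot V_i)^2\le C\sum_j\alpha_j^2s_{ij}^2\le C\big(\max_jz_j^2+|z|^2\log d/d\big).$$
All these variables are Gaussian polynomials of bounded degree. By hypercontractivity, taking the maximum over $i$ costs a power of $\log m$. Hölder's inequality finishes the proof. □

**A.3. Proof of Lemma 4.4.** Each "small" error in Steps 1 and 3 can be made less than any prescribed multiple of $\sqrt d$ by the choice of the parameter being fixed.

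*Step 1: Choice of the Gibbs distribution.* Discretize $b$ as at the end of the proof of Lemma 4.3. This gives a $b$ for which $E\sup_\theta W(\omega g_\theta^>)$ is at least $\Psi(\omega)\sqrt d$ minus a small error. By Lemma 4.1, the same holds for $E\sup_\theta\mathbb G(wg_\theta^>)$.

For a large $R$, let
$$\psi(t,s)=\operatorname{sign}(s-b(t))-I(|s|\le R)\sum_{j\le\ell}c_j(t)H_j(s).$$
Choose the $c_j(t)$ so that $\psi(t,\cdot)$ is orthogonal to $H_0,\dots,H_\ell$ under the law of $\theta\cdot\bar V$. This law tends to the standard Gaussian in total variation and has bounded moments. The matrix of the linear system is therefore $I+O(e^{-R^2/4})+o(1)$, and
$$c_j(t)=a_j(b(t))+O(e^{-R^2/4})+o(1)$$
uniformly in $t$. The class $\{w\psi_\theta\}$ is regular with bound $O(R^\ell)$. By Lemma 4.1(i) and (2), we may fix $R$ so that
$$(11)\qquad E\sup_\theta|\mathcal H(\theta)-\mathbb G(wg_\theta^>)|\quad\text{is small}.$$

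By (2), the expected largest oscillation of $\mathcal H$ over caps of radius $\vartheta$ is small for a small fixed $\vartheta$. Such a cap has measure at least $(\vartheta/C)^d$. Also $\langle\mathcal H\rangle\ge\beta^{-1}\log\int e^{\beta\mathcal H}d\theta$, by nonnegativity of relative entropy. We may therefore fix $K$ so that $E\sup\mathcal H-E\langle\mathcal H\rangle$ is small.

Let $\mu$ be the Gibbs distribution averaged by $\mathcal R$. Resampling changes $\mathcal H$ by at most $C\sqrt{pd}$ in expected supremum norm, by the entropy bound for a regular class applied to the replaced observations. For a small fixed $p$, (11) now gives
$$(12)\qquad E\int\mathbb G(wg_\theta^>)\,d\mu(\theta)\ge(\Psi(\omega)-\varepsilon/2)\sqrt d.$$

*Step 2: Values on the sample.* Put $\bar A=\int A_\theta\,d\mu(\theta)$. Let a subscript $i$ on a Gibbs average indicate that observation $i$ has been deleted. In the resampling, this observation is kept with probability $1-p$. If it is replaced, its first-order effect averages to zero, because $P(w\psi_\theta)=0$ for every $\theta$. A Taylor expansion gives
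$$(13)\qquad\begin{aligned}\bar A(X_i)={}&\mathcal R\langle A_\theta(X_i)\rangle_i+(1-p)\tau w_i\,\mathcal R\langle\Phi(X_i)\rangle_i\\&+O(\tau^2)\,\mathcal R\langle|A_\theta(X_i)|\rangle_i,\end{aligned}$$
where $\Phi=\frac12(A_{\theta_1}-A_{\theta_2})(\psi_{\theta_1}-\psi_{\theta_2})$. Here $\mathcal R$ acts on the other observations, which are independent of $X_i$.

By Lemma A.1(ii), the first term has mean square at most $d^{1-c}/m$. The last has mean square $O(\tau^4)$. In the middle term, replacing $v$ by $\bar v$ changes $\Phi$ by $O(d^{-1/4})$ in $L^2$. After this replacement, $E\langle\Phi\rangle_i$ is a bounded function of $t$ alone, by rotation invariance. It does not depend on $i$. Apply Lemma A.1(i) to the $L^2$-valued function $\Phi$. We obtain a bounded deterministic function $\chi_+$ with
$$(14)\qquad\sqrt{m/d}\,\bar A(X_i)=\chi_+(T_i)w_i+r_i,\qquad Er_i^2\le d^{-c}.$$

*Step 3: The size of $\chi_+$.* By (14),
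$$E\,m^{-1/2}\sum_iw_i\bar A(X_i)=\big(P(\chi_+\omega^2)+o(1)\big)\sqrt d.$$
The part of $\bar A$ of Hermite degree at most $\ell$ lies in a fixed space of dimension $O(d^\ell)$, whose members have conditional mean zero given $T$. By Cauchy–Schwarz and Lemma A.1(ii), its contribution to the left side is $O(\sqrt{d/m}\,d^{\ell/2})=o(\sqrt d)$.

The remaining part is $\int g_\theta^>d\mu-\int g_\theta^>d\theta$. The second integral is deterministic and contributes zero in expectation. Hence (12) gives $P(\chi_+\omega^2)\ge\Psi(\omega)-\varepsilon$ for large $d$.

*Step 4: A uniform bound on the sample.* Put $\bar\theta=\int\theta\,d\mu$. We claim that, with high probability,
$$(15)\qquad\max_i|\bar\theta\cdot V_i|+\max_i\Big|\int g_\theta(X_i)\,d\mu-a_0(b(T_i))\Big|\le d^{-c}.$$
Lemma A.1(i), with $\Phi=\theta_1\theta_1^T$, shows that $\int\theta\theta^Td\mu$ has operator norm at most $\lambda=d^{-c}$ with high probability. The averaged distribution $\mu_i$ with observation $i$ deleted satisfies $d\mu/d\mu_i=1+O(\tau)$. On the same event, the corresponding norms for all the $\mu_i$ are thus at most $2\lambda$.

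For such a $\mu_i$ and a Lipschitz function $\phi$, the map $v\mapsto\int\phi(\theta\cdot v)\,d\mu_i$ has Lipschitz constant at most $\sqrt{2\lambda}\operatorname{Lip}(\phi)$. Its mean is the standard Gaussian mean of $\phi$, and $V_i$ is independent of $(\mu_i,T_i)$. Apply Gaussian concentration to $\phi(s)=s$, to $\phi(s)=|s|$, and to upper and lower piecewise linear approximations of $\operatorname{sign}(s-b(T_i))$ with transition width $\lambda^{1/8}$. A deviation of $\lambda^{1/8}$ has probability at most $2\exp(-c\lambda^{-1/2})$. A union bound over $i$ and the density comparison prove (15).

*Step 5: Exact interpolation.* Repeat the construction with $-w$ in place of $w$, keeping the same $b$. This gives $\mu_-$, $\bar\theta_-$, $\bar A_-$ and $\chi_-$. Put $\chi=(\chi_++\chi_-)/2$, so that $P(\chi\omega^2)\ge\Psi(\omega)-\varepsilon$. The uniform averages cancel in
$$\begin{aligned}u&=\tfrac12\sqrt{m/d}\,(\bar A-\bar A_-)\\&=\tfrac12\sqrt{m/d}\Big[\int g_\theta\,d(\mu-\mu_-)-a_1(b(t))(\bar\theta-\bar\theta_-)\cdot v\Big].\end{aligned}$$
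The integral in brackets has $N$-norm at most 2.

For the other term, write $z=(\bar\theta-\bar\theta_-)\cdot v$, which is $O(d^{-c})$ on the sample. We have $a_1=2G'$, where $G$ is the Gaussian distribution function. A finite-difference formula of fixed order $n$ gives
$$G'(b)z=\frac1{\log d}\sum_{j=0}^ne_jG(b+jz\log d)+O(|z\log d|^{n+1}),$$
with coefficients $e_j$ depending only on $n$. Each term $G(b+jz\log d)$ is a bounded monotone function of an affine form, so the main term has $N$-norm $O(1/\log d)$. For large $n$ the remainder is at most $1/m$ on the sample, and its $N$-norm is $o(1)$ by Lemma A.2. Hence $N(u)\le(1+o(1))\sqrt{m/d}$.

By (14) and (15), with high probability the vector of sample values of $u-\chi w$ has Euclidean norm at most $d^{-c}\sqrt m$ and maximum norm at most $d^{-c}\sqrt{m/d}$. Lemma A.2 gives $N(u-\chi w)=o(\sqrt{m/d})$. This proves (i).

For (ii), adding a constant to $w$ changes $N(w)$ by $O(1)$. At the cost of an arbitrarily small increase of $\|w\|_{L^2}$, we may thus assume that this norm is bounded away from zero. Run the construction with $b=0$. Then $\chi$ is constant, and (3) gives $\chi\|w\|_{L^2}^2\ge c\|w\|_{L^2}/2$ once the small errors are small enough, with $c$ depending only on $\ell$. Dividing by $\chi$ proves (ii). □

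**A.4. Proof of Lemma 4.5.** We partition the class into $e^{o(m)}$ sets in such a way that the difference of two functions in the same set is, conditionally on a few coordinates, nearly Gaussian. Being almost bounded, that difference must be small. Conditions of a similar spectral kind for approximate normality of polynomials are used in [8].

In this section Hermite degrees refer to all coordinates of $x$, and $\theta$ is a unit vector in the whole space. We fix parameters in the order $\varepsilon_2\le1$, $\delta$, $D$, $\lambda$, $\alpha$. The number $\delta>0$ is arbitrary, and the partition will have at most $e^{\delta m}$ sets.

*Step 1: High degrees.* The one-dimensional threshold functions, together with the constants $\pm1$, form a compact set in Gaussian $L^2$. Hence the parts of degree above $D$ of the units tend to zero uniformly in $L^2$ as $D\to\infty$. By Dudley's and Sudakov's inequalities, for a large $D$ the class splits into at most $e^{\delta m/2}$ sets, on each of which the parts of degree above $D$ have $L^2$ diameter at most $\varepsilon_2$.

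Fix one set and a member $f_0$. Let $p_f$ be the part of $f-f_0$ of degree at most $D$. Then $\|p_f\|_{L^1}\le2+3\varepsilon_2$, so $\|p_f\|_{L^2}\le C_D$ by hypercontractivity. Let $\Theta_j$ be the symmetric coefficient tensor of the component of $p_f$ of degree $j$. For $1\le j\le D$,
$$(16)\qquad\|\Theta_j\|_{HS}\le C_D,\qquad\Theta_j=\int\theta^{\otimes j}d\nu_j(\theta),$$
where the signed measure $\nu_j$ has total variation at most $CB$.

*Step 2: Influential directions.* Write $\Theta_j[u]$ for the contraction of one index with $u$. The quadratic form $\sum_j\|\Theta_j[u]\|_{HS}^2$ has trace at most $C_D$. At most $C_D/\alpha^2$ of its eigenvalues exceed $\alpha^2$. Approximate the corresponding eigenvectors by points of a sufficiently fine fixed net of the sphere, and let $\mathcal E$ be the span of these points. Then
$$(17)\qquad\|\Theta_j[u]\|_{HS}\le2\alpha|u|\quad\text{for }u\perp\mathcal E.$$
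There are $e^{O(d)}=e^{o(m)}$ possible spaces $\mathcal E$. Refine the partition so that $\mathcal E$ is the same throughout each set. Let $Q$ be the projection onto $\mathcal E^\perp$, and let $X_{\mathcal E}=(I-Q)X$.

The polynomials $E(p_f\mid X_{\mathcal E})$ lie in a bounded subset of a space of bounded dimension. A further refinement by a factor $O(1)$ makes their $L^2$ diameter at most $\varepsilon_2$.

*Step 3: Large singular values.* For $a\ge1$ put $e_a(\theta)=Q\theta\otimes\theta^{\otimes(a-1)}$. For $1\le a<j\le D$ consider the matrix
$$M=M_{j,a}(f)=\int e_a(\theta)e_{j-a}(\theta)^T\,d\nu_j(\theta).$$
By (16), it has at most $C_D/\lambda^2$ singular values above $\lambda$. Let $s>\lambda$ be one of them, with unit singular vectors $u$ and $u'$. By (17), for every $\theta$,
$$|u'\cdot e_{j-a}(\theta)|=|u\cdot Me_{j-a}(\theta)|/s\le2\alpha/\lambda.$$
It follows that $u=Mu'/s$ belongs to $CB\alpha/\lambda^2$ times the absolutely convex hull of the vectors $e_a(\theta)$. The same argument applies to $u'$.

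The map $e_a$ is Lipschitz, so its range has Gaussian width at most $C_D\sqrt d$. By Sudakov's inequality, all these singular vectors can be specified to any accuracy depending on $D$ and $\lambda$ with $\exp(C_{D,\lambda}\alpha^2m)$ choices. Specifying the singular values costs a factor $O(1)$. For small $\alpha$ we obtain at most $e^{\delta m}$ sets in all, and within each of them
$$(18)\qquad\|M_{j,a}(f)-M_{j,a}(f')\|_{op}\le3\lambda\quad\text{for all }j\text{ and }a.$$

*Step 4: Conditional normality.* Take $f$ and $f'$ in the same set, and put
$$F=p_f-p_{f'}-E(p_f-p_{f'}\mid X_{\mathcal E}).$$
Then $\|F-(f-f')\|_{L^1}\le2\varepsilon_2$, and so $E(|F|-2)_+\le4\varepsilon_2$.

Let $\nabla$ and $\mathcal L$ be the gradient and the Ornstein–Uhlenbeck generator in the variables of $\mathcal E^\perp$. Define
$$\Gamma=-\nabla F\cdot\nabla\mathcal L^{-1}F,\qquad\varsigma^2=E(\Gamma\mid X_{\mathcal E})=\operatorname{Var}(F\mid X_{\mathcal E}).$$
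Split each tensor index according to $I=Q+(I-Q)$. The product formula for Hermite expansions ([19], Theorem 2.7.10) writes $\Gamma$ as a sum of at most $C_D$ terms. Each comes from a contraction of two pieces of the coefficient tensors of $p_f-p_{f'}$, in which at least one $Q$-index is contracted.

If no $Q$-index remains free, the term is a function of $X_{\mathcal E}$. Otherwise, one of the two tensors has both a contracted and a free $Q$-index. As a map from its contracted to its free indices, this tensor is a matrix from (18) composed with projections. The other tensor has Hilbert–Schmidt norm at most $C_D$. The term therefore has $L^2$ norm at most $C_D\lambda$. We conclude that $E|\Gamma-\varsigma^2|\le C_D\lambda$.

By [19], Theorem 5.1.3, the Wasserstein distance between the conditional law of $F$ and $N(0,\varsigma^2)$ is at most $E(|\Gamma-\varsigma^2|\mid X_{\mathcal E})/\varsigma$. Let $\Lambda(s)=E(s|Z_0|-2)_+$ for a standard Gaussian $Z_0$, and put $s_0=\varepsilon_1/2$. On the event $\varsigma\ge s_0$, convexity of $\Lambda$ gives
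$$\frac{\varsigma}{s_0}\Lambda(s_0)\le\Lambda(\varsigma)\le E\big((|F|-2)_+\mid X_{\mathcal E}\big)+\frac{E(|\Gamma-\varsigma^2|\mid X_{\mathcal E})}{s_0}.$$
Since $E|F|\le E\varsigma$, we obtain
$$\|f-f'\|_{L^1}\le2\varepsilon_2+s_0+\frac{4\varepsilon_2s_0+C_D\lambda}{\Lambda(s_0)}.$$
Choose $\varepsilon_2$ in terms of $\varepsilon_1$ alone, and choose $\lambda$ after $D$, so that the right side is at most $\varepsilon_1-\varepsilon_2$. Truncating one member of each set to $[-1,1]$ supplies the centers. Since $\delta$ was arbitrary, the covering number is $e^{o(m)}$. □
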